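\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{assJ}{Assumption (J)}
\newtheorem*{assB}{Assumption (B)}
\newtheorem*{assM}{Assumption (M)}
\newtheorem*{assND}{Assumption (ND)}
\newtheorem*{assS}{Assumption (S)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\allowdisplaybreaks

\begin{document}

\title{Testing for diurnal variation in spot correlation\\ in models with rough volatility and long memory}
\author{Claude}
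\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Christensen, Hounyo, and Liu (2026) derive a functional central limit theorem for the diurnal covariance curve of two assets, and a test for diurnal variation in their correlation, when volatility is a rapidly mixing semimartingale. We show that the Gaussian limit and its $\sqrt T$ rate, for $T$ days of data, survive roughness and long memory. The stochastic factor of the covariance can be a function of a Gaussian moving average with an eventually monotone kernel, or of an ergodic reversible Markov process, however slowly its autocorrelation decays. For general ergodic Markov drivers, a resolvent condition is necessary and sufficient for the underlying martingale approximation to hold for all square-integrable functions. If its limit is nondegenerate, the test has the correct asymptotic size for any block length from one return to half a day. We assume moments of all orders, a regular drift, a nondegenerate mean covariance, and truncation thresholds that lie between deterministic bounds. With $n$ returns per day and $T\asymp n^{\mathsf c}$, jumps can have any activity index $r<2$ if $\mathsf c<2-r$. If $\mathsf c>2-r$, no estimator attains the $\sqrt T$ rate uniformly.
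\end{abstract}

\section{Introduction}

The correlation between asset returns determines how much risk can be diversified or hedged, and it depends on the time of day. In the US equity market it is low after the open and high toward the close \citep{CHL,GJL}. The corresponding pattern in volatility has been studied for decades \citep[e.g.,][]{AB}. Both are usually described by writing each entry of the spot covariance matrix as
\begin{equation}\label{eq:mult}
c_t=c_u(t)\,c_{sv,t},
\end{equation}
where $c_u$ is deterministic with a period of one day and $c_{sv}$ is stationary.

Inference on the whole curve $c_u$ combines many days, $T$, with many returns per day, $n$. \citet{ASTZ} prove a functional central limit theorem (CLT) for the volatility curve. \citet{CHL}, henceforth CHL, extend it to the covariance matrix and deduce a test for diurnal variation in correlation. Two further papers are closely related. \citet{ATTTZ} develop limit theory in the supremum norm for a differently normalized correlation pattern.\footnote{We know this paper through the accounts of it in CHL and \citet{GJL}.} \citet{GJL} study the mean of the spot correlation, which is a different parameter, and prove that a lag-window covariance estimator is consistent in trace norm. We keep the parameter and the $\mathcal L^2$ norm of CHL.

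The limit theorems in CHL and \citet{GJL} share three restrictions. First, volatility is an It\^o semimartingale whose mixing coefficients decay faster than the inverse cube of the lag. This excludes long memory \citep{CR}, roughness \citep{GJR}, and the models that combine them \citep{BLP}. Second, both the number of returns in a block and the number of blocks in a day diverge polynomially, although CHL implement their test with three blocks. Third, price jumps have finite activity. CHL suggest that other estimators could handle roughness and more active jumps, but they leave this open.

In this paper, we relax all three restrictions. We retain the estimator of CHL, except that its data-driven truncation threshold is confined between a deterministic floor and cap. The price characteristics have moments of all orders, the drift satisfies a mean-square H\"older condition, and the mean covariance is nondegenerate.

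Our main finding is that the functional CLT does not require short memory. The estimator divides a time-of-day average by a whole-day average. Under long memory each average converges more slowly than $\sqrt T$, but the slow fluctuations cancel in the ratio. What matters is the behavior of $c_{sv}$ at the daily frequency and its harmonics. We obtain a Gaussian limit at the rate $\sqrt T$ when $c_{sv}$ is a function of a Gaussian moving average with an eventually monotone kernel, or of an ergodic reversible Markov process. We need no smoothness of the function or of the paths, and no rate of decay of the autocorrelation. For a general ergodic Markov driver, we replace the mixing rate by a condition on the resolvent at the daily harmonics. It is necessary and sufficient for our martingale approximation to hold for all square-integrable functions (Theorems \ref{th:memory} and \ref{th:clt}).

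Next, if its limit is nondegenerate, the test of CHL has the correct asymptotic size whatever the block length. This includes a fixed number of blocks. It also includes blocks of one return, for which the functional CLT is false. In that case the statistic and its simulated critical value are shifted by the same amount, and the shift cancels (Theorem \ref{th:test} and Corollary \ref{cor:size}).

Finally, jumps can have any activity index $r<2$ when $T\asymp n^{\mathsf c}$ with $\mathsf c<2-r$. For $\mathsf c>2-r$, no method attains the rate $\sqrt T$ uniformly over models (Theorem \ref{th:lower}).

The idea that long memory is harmless away from frequency zero comes from time series analysis. It appears in \citet{Ros} for Fourier transforms of functions of Gaussian sequences and in \citet{Yaj} for regression. \citet{PW} prove a CLT for Fourier transforms at almost every frequency, and \citet{BP} also consider reversible chains. Our problem involves the infinitely many prescribed frequencies $2\pi j$ at once, a latent process, and an estimated limit law. We use the martingale method of \citet{Gor} and \citet{Han}, and credit other tools where they enter.

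Section \ref{sec:setup} presents the model and the results on memory. Section \ref{sec:est} defines the estimator. Section \ref{sec:test} contains the functional CLT and the test. Section \ref{sec:ext} treats local alternatives and two limits to the theory, and Section \ref{sec:con} concludes. The paper is theoretical, and all proofs are in the Appendix.

\section{Theoretical setup}\label{sec:setup}

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},P)$, the log-price $Z=(X,Y)^\top$ follows
\[
Z_t=Z_0+\int_0^t a_s\dd s+\int_0^t\sigma_s\dd W_s+J_t .
\]
Here $W$ is a standard Brownian motion of any finite dimension, $a$ and $\sigma$ are progressively measurable, and $J$ is a pure-jump process. Day $t$ is the interval $[t-1,t]$, and we observe $Z_{i/n}$ for $i=0,\dots,nT$.

We identify the symmetric matrix $\sigma_t\sigma_t^\top$ with the vector $c_t=(c_t^X,c_t^{XY},c_t^Y)$. Products and ratios of such vectors are taken entry by entry, and a dot denotes the scalar product. We write $\mathcal L^2$ for the square-integrable scalar or vector functions on $[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and we set $\int f=\int_0^1f(\tau)\dd\tau$.

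\begin{assJ}
There are $r\in[0,2)$ and a predictable process $\chi$ such that, for $\wp\in\{X,Y\}$, the jump measure of $\wp$ has compensator $\mathrm dt\,F_t^\wp(\mathrm dx)$ with $\int_{x\ne0}(|x|^r\wedge1)F_t^\wp(\mathrm dx)\le\chi_t$. If $r\le1$, then $J^\wp$ is the sum of its jumps. If $r>1$, the jumps of absolute size at most one are compensated.
\end{assJ}

\begin{assB}
For every $p\ge1$, $\sup_t\E(|a_t|^p+|c_t|^p+\chi_t^p)<\infty$. If $r<1$, then also $\E|a_t-a_s|^2\le C|t-s|^{1-r}$ for $|t-s|\le1$.
\end{assB}

CHL take $r=0$ and assume exponential moments, which excludes lognormal volatility. We have no counterpart to their Assumption (V), which makes volatility a semimartingale. Leverage is unrestricted.

The next condition replaces their mixing assumption.

\begin{assM}
There are $\mu\in\R^3$ and a bounded measurable curve $c_u:[0,1]\to\R^3$ with $\int c_u=(1,1,1)$ such that:
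\begin{enumerate}
\item[(i)] $T^{-1}\int_0^Tc_s\dd s\pto\mu$.
\item[(ii)] The curves $A_t(\tau)=c_{t-1+\tau}-c_u(\tau)\int_{t-1}^tc_s\dd s$ satisfy
\[
\sup_{s\ge0}\ \E\Bigl\|\sum_{t=s+1}^{s+N}(A_t-D_t)\Bigr\|^2=o(N)
\]
for a stationary ergodic sequence $(D_t)_{t\in\mathbb Z}$ of square-integrable martingale differences in $\mathcal L^2$.
\end{enumerate}
\end{assM}

Part (i) requires no rate. Part (ii) concerns only the contrast $A_t$, which integrates to zero over the day. The next theorem shows how much this distinction allows. In parts (b) and (c), we take \eqref{eq:mult} in the form
\begin{equation}\label{eq:G}
c_t=c_u(t)\,G(M_t),\qquad \E|G(M_0)|^2<\infty,
\end{equation}
where $c_u$ is bounded and one-periodic with $\int c_u=(1,1,1)$, and $G$ is measurable. Stationary processes are jointly measurable and indexed by $\R$, on an enlarged probability space if necessary.

\begin{theorem}\label{th:memory}
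Assumption (M) holds in each of the following cases.
\begin{enumerate}
\item[(a)] The law of $c$ is invariant under integer shifts, $c$ has bounded moments of all orders, $\E\int_0^1c_s\dd s$ has nonzero entries, and $c$ is $\alpha$-mixing with $\alpha_s=O(s^{-1-\ell})$ for some $\ell>0$.
\item[(b)] In \eqref{eq:G}, $M$ is a stationary ergodic Markov process with marginal law $\nu$, its transition semigroup is strongly continuous on $L^2(\nu)$, and its generator $\mathsf L$ satisfies
\begin{equation}\label{eq:res}
\sup_{j\in\mathbb Z\setminus\{0\}}\bigl\|(2\pi\ii j-\mathsf L)^{-1}\bigr\|_{\mathrm{op}}<\infty .
\end{equation}
Condition \eqref{eq:res} always holds if $M$ is reversible, or if it is a pure-jump process with bounded jump rate.
\item[(c)] In \eqref{eq:G}, $M_t=\int_{-\infty}^tK(t-s)\dd B_s$, where $B$ is a multivariate Brownian motion and $K$ is a square-integrable matrix function whose total variation $V(t)$ on $[t,\infty)$ satisfies
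\begin{equation}\label{eq:V}
\int_{t_0}^\infty V(t)^2\dd t<\infty\quad\text{for some }t_0>0 .
\end{equation}
Condition \eqref{eq:V} always holds if each entry of $K$ is eventually monotone.
\end{enumerate}
Conversely, let $M$ be as in (b), apart from \eqref{eq:res}. If Assumption (M) holds for $c_t=f(M_t)(1,\frac12,1)$ and $c_u=(1,1,1)$ whenever $0\le f\in L^2(\nu)$, then \eqref{eq:res} holds.
\end{theorem}

Part (a) covers the setting of CHL and lowers their mixing exponent from three (four for feasible inference) to one. Parts (b) and (c) involve no rate at all. Part (c) includes the fractional Ornstein--Uhlenbeck process with any Hurst index $h\in(0,1)$, for which $K'(t)=O(t^{h-5/2})$. It also includes the power-law kernel of \citet{BLP},
\[
K(t)=t^{h-1/2}(1+t)^{-h-\beta/2},\qquad 0<h<1/2,\quad0<\beta<1 .
\]
The variance factor $\exp(M_t)$ is then rough, and its autocovariance is of order $t^{-\beta}$. Its time average has a standard deviation of order $T^{-\beta/2}$, whereas the diurnal curve will be estimated at the rate $T^{-1/2}$.

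We impose the same nondegeneracy condition as CHL.

\begin{assND}
The entries of $\mu$ are nonzero, and $\min(c_u^X,c_u^Y)\ge c_L>0$.
\end{assND}

Let $g(x,y,z)=y/\sqrt{xz}$, with $g$ and $\nabla g$ set to zero if $xz=0$. The diurnal correlation curve is $k_u=g(c_u)$. We consider two hypotheses:
\[
\mathrm H_0:\ k_u=1\ \text{a.e.},\qquad\qquad \mathrm H_0':\ k_u\text{ is a.e. constant}.
\]
The first is the null in the main test of CHL. It is more restrictive than it looks. Each entry of $c_u$ integrates to one, so under $\mathrm H_0$ we have $\int(\sqrt{c_u^X}-\sqrt{c_u^Y})^2=2-2\int c_u^{XY}=0$. Therefore,
\begin{equation}\label{eq:H0}
\mathrm H_0\quad\Longleftrightarrow\quad c_u^X=c_u^{XY}=c_u^Y\ \text{a.e.}
\end{equation}
If the assets may have different volatility patterns, the absence of diurnal correlation is expressed by $\mathrm H_0'$.

\section{Spot correlation estimator}\label{sec:est}

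Let $\Delta_i^nZ=Z_{i/n}-Z_{(i-1)/n}$. As in \citet{Man}, we form $\widetilde\Delta_i^nZ$ by setting coordinate $\wp$ to zero if $|\Delta_i^n\wp|>v_i^\wp$. The thresholds can depend on the whole sample, subject to
\begin{equation}\label{eq:thr}
C^{-1}n^{-\varpi'}\le v_i^\wp\le Cn^{-\varpi},\qquad0<\varpi\le\varpi'<1/2 .
\end{equation}
The bipower threshold of CHL qualifies once it is clipped to this range.

Each day is divided into $m=n/k_n$ blocks of $k_n$ returns, where $k_n$ divides $n$. Let $\mathcal I(t,\tau)$ be the set of indices in the block of day $t$ that contains the time of day $\tau$. The estimators are
\[
\hat c_t(\tau)=m\sum_{i\in\mathcal I(t,\tau)}\widetilde\Delta_i^nZ(\widetilde\Delta_i^nZ)^\top,\qquad
\bar c=\frac1T\sum_{t=1}^T\int\hat c_t,\qquad
\hat c_u=\frac{1}{T\bar c}\sum_{t=1}^T\hat c_t,\qquad
\hat k_u=g(\hat c_u).
\]
They are defined arbitrarily if an entry of $\bar c$ is zero, an event whose probability will tend to zero.

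\begin{assS}
The thresholds satisfy \eqref{eq:thr}. As $n\to\infty$, we have $T\to\infty$, either $m\ge2$ is fixed or $m\to\infty$, and
\begin{equation}\label{eq:rate}
T\,n^{r-4\varpi}\to0,\qquad n^{1+r/2-4\varpi}/k_n\to0 .
\end{equation}
\end{assS}

If $T=O(n^{\mathsf c})$ with $\mathsf c<2-r$, then \eqref{eq:rate} holds for \emph{every} $k_n\ge1$ once $\varpi$ is close enough to $1/2$.

Let $\Pi$ be the orthogonal projection of $\mathcal L^2$ that averages a function over each block. It converges strongly to $\Pi_\infty$, which equals $\Pi$ if $m$ is fixed and the identity $\Id$ if $m\to\infty$.

\section{Testing procedure}\label{sec:test}

\subsection{Functional central limit theorem}

Let $\mathcal W$ be the centered Gaussian element of $\mathcal L^2$ with the covariance of $D_1/\mu$. This is the limit of the covariance of $N^{-1/2}\sum_{t\le N}A_t/\mu$, so it equals the long-run covariance in CHL whenever their series converges absolutely. We also set
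\[
\mathcal H=\nabla g(\Pi_\infty c_u)\cdot\Pi_\infty\mathcal W .
\]

\begin{theorem}\label{th:clt}
Let Assumptions (J), (B), (M), (ND), and (S) hold.
\begin{enumerate}
\item[(a)] Both $\|\hat c_u-\Pi c_u\|$ and $\|\hat k_u-g(\Pi c_u)\|$ are $O_p(T^{-1/2})$. If $k_n\to\infty$, then in $\mathcal L^2$,
\[
\sqrt T(\hat c_u-\Pi c_u)\dto\Pi_\infty\mathcal W,\qquad\sqrt T\bigl(\hat k_u-g(\Pi c_u)\bigr)\dto\mathcal H .
\]
\item[(b)] Let $m\to\infty$. Then $\sqrt T(\hat c_u-c_u)\dto\mathcal W$ in $\mathcal L^2$ if and only if
\begin{equation}\label{eq:iff}
k_n\to\infty\quad\text{and}\quad\sqrt T\,\|\Pi c_u-c_u\|\to0 .
\end{equation}
\end{enumerate}
The statements about $\hat c_u$ do not need the lower bound $c_L$.
\end{theorem}

Theorem 4.1 of CHL takes $T\asymp n^{\mathsf c}$ and $k_n\asymp n^{\mathsf d}$, with positive exponents such that $\mathsf c<4\varpi$ and $1-4\varpi<\mathsf d<1-\mathsf c/2$. These conditions imply \eqref{eq:rate} with $r=0$, and they imply \eqref{eq:iff} when $c_u$ is Lipschitz. Part (b) shows that some such regularity of $c_u$ is indispensable. Thus, up to the clipping in \eqref{eq:thr}, their theorem is the case of Theorem \ref{th:clt} that corresponds to Theorem \ref{th:memory}(a) and $r=0$.

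\subsection{Test statistic}

Let $Q$ be either $\Id$, for testing $\mathrm H_0$, or the centering operator $Q_{\mathrm c}f=f-\int f$, for testing $\mathrm H_0'$. Define
\[
\mathcal N_Q=T\,\|Q(\hat k_u-1)\|^2 .
\]
Then $\mathcal N_{\Id}$ is the main statistic of CHL, and $\mathcal N_{Q_{\mathrm c}}$ is a rescaling of the statistic in their Section 5.1.

For the critical value we use their lag-window estimator. Set
\[
\hat A_t=\hat c_t-\hat c_u\int\hat c_t,\qquad\hat\xi_t=\nabla g(\hat c_u)\cdot(\hat A_t/\bar c),\qquad
\widehat C(\tau,\tau')=\frac1T\sum_{s,t=1}^T\omega\Bigl(\frac{t-s}{H_T}\Bigr)\hat\xi_s(\tau)\hat\xi_t(\tau') .
\]
We take $\omega(x)=\int_\R\phi(y)\phi(y+x)\dd y$, where $\phi$ has bounded variation, vanishes outside $[0,1]$, and satisfies $\int\phi^2=1$. The Bartlett and Parzen kernels have this form.

Let $\widehat{\mathcal H}$ be centered Gaussian with covariance kernel $\widehat C$, conditionally on $\mathcal F$. For $\alpha\in(0,1)$, let $\hat q_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of $\|Q\widehat{\mathcal H}\|^2$, and let $q_{1-\alpha}$ be the same quantile of $\|Q\mathcal H\|^2$. The test rejects if $\mathcal N_Q>\hat q_{1-\alpha}$. Its behavior is governed by the deterministic curve
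\[
\vartheta_n=\sqrt T\,Q\bigl(g(\Pi c_u)-1\bigr).
\]

\begin{theorem}\label{th:test}
Let the assumptions of Theorem \ref{th:clt} hold, with $H_T\to\infty$ and $H_T/T\to0$. There are $\mathcal F$-measurable variables $\beta_n\ge0$ with $\E\beta_n\le C/k_n$ such that:
\begin{enumerate}
\item[(a)] The conditional law of $\|Q\widehat{\mathcal H}\|^2-\beta_n$ converges weakly, in probability, to the law of $\|Q\mathcal H\|^2$.
\item[(b)] If $\vartheta_n\to\vartheta$ in $\mathcal L^2$, then $\mathcal N_Q-\beta_n\dto\|Q\mathcal H+\vartheta\|^2$. If also $\E\|Q\mathcal H\|^2>0$, then
\[
P(\mathcal N_Q>\hat q_{1-\alpha})\to P\bigl(\|Q\mathcal H+\vartheta\|^2>q_{1-\alpha}\bigr).
\]
\item[(c)] If $\|\vartheta_n\|\to\infty$, then $P(\mathcal N_Q>\hat q_{1-\alpha})\to1$.
\end{enumerate}
\end{theorem}

The shift $\beta_n$ comes from the sampling error within blocks. It need not vanish when $k_n$ is bounded, but it enters the statistic and the critical value alike and never has to be estimated. The bandwidth condition is weaker than $H_T/\sqrt T\to0$, which is used by CHL and \citet{GJL}.

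\begin{corollary}\label{cor:size}
Let the assumptions of Theorem \ref{th:test} hold, with $\E\|Q\mathcal H\|^2>0$.
\begin{enumerate}
\item[(a)] Under $\mathrm H_0$, the rejection probability of the test with $Q=\Id$ tends to $\alpha$. No smoothness of $c_u$ and no further condition on $k_n$ is needed.
\item[(b)] Under $\mathrm H_0'$, the rejection probability of the test with $Q=Q_{\mathrm c}$ tends to $\alpha$ if $(c_u^X/c_u^Y)^{1/2}$ is H\"older continuous of order $\gamma\in(0,1]$ and $T/m^{4\gamma}\to0$.
\item[(c)] If $m\to\infty$, each test is consistent against every fixed alternative to its null.
\end{enumerate}
\end{corollary}

For $\varpi$ near $1/2$, part (a) extends the range $0<\mathsf d<1-\mathsf c/2$ of CHL to $0\le\mathsf d\le1$. In particular, it covers three blocks per day. For a Lipschitz volatility ratio, part (b) allows $0\le\mathsf d<1-\mathsf c/4$. With $k_n=1$, its rate condition is automatic for $\gamma\ge1/2$.

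\section{Extensions}\label{sec:ext}

\subsection{Local alternatives and the length of the sample}

We now let the model depend on $n$. In a \emph{local sequence}, the spot covariance is $\psi_n(t)c_t$, where $c$ satisfies (M) and (ND), and $\psi_n$ is deterministic, one-periodic, and converges uniformly to $(1,1,1)$. The drift and the jumps may also depend on $n$, provided (J) and (B) hold with a fixed $r$ and fixed constants. The diurnal curves are $c_u^n=\psi_nc_u/\int\psi_nc_u$ and $k_u^n=g(c_u^n)$.

\begin{proposition}\label{pr:local}
Under Assumption (S), Theorems \ref{th:clt} and \ref{th:test} hold along every local sequence. The curve $c_u^n$ replaces $c_u$ in the centerings, in \eqref{eq:iff}, and in $\vartheta_n$, while $\mathcal W$ and $\mathcal H$ are unchanged.
\end{proposition}

Hence, Theorem \ref{th:test}(b) gives the local power of the test. Moreover, for $T\asymp n^{\mathsf c}$ with $\mathsf c<2-r$, the estimator with $k_n=1$ and $\varpi$ near $1/2$ is $\sqrt T$-consistent along every local sequence with uniformly Lipschitz curves. The exponent $2-r$ cannot be raised.

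\begin{theorem}\label{th:lower}
Let $r\in[0,2)$ and $T\asymp n^{\mathsf c}$ with $\mathsf c>2-r$. There are two local sequences, with no drift and uniformly Lipschitz curves $c_u^n$, such that $k_u^n=1$ in the first, $\sqrt T\|Q_{\mathrm c}k_u^n\|\to\infty$ in the second, and the total variation distance between the two laws of the observed returns tends to zero.
\end{theorem}

So no estimator of $k_u^n$ is $\sqrt T$-consistent along both sequences, and no test has asymptotic power against the second beyond its size under the first. This concerns uniformity over models, and it leaves the boundary $\mathsf c=2-r$ open. The idea of imitating a Brownian component by small jumps is that of \citet{JR}, who treat integrated volatility over a fixed span.

\subsection{Memory at the daily frequency}

Assumption (M) cannot be reduced to stationarity and ergodicity. The two kernels below have the same envelope. The first puts the long memory at frequency zero, and the second puts it at the daily frequency.

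\begin{proposition}\label{pr:seasonal}
Let $a=J=0$ and $c_t=(1,\frac12+\frac14\sin M_t,1)$, where $M$ is a scalar Gaussian moving average with kernel $K$. Let (S) hold with $r=0$ and $m$ even, let $H_T\to\infty$ with $H_T/T\to0$, and let $3/4<\beta<1$.
\begin{enumerate}
\item[(a)] If $K(t)=(1+t)^{-\beta}$, then $\mathcal N_{\Id}=O_p(1)$ and $P(\mathcal N_{\Id}>\hat q_{1-\alpha})\to\alpha$.
\item[(b)] If $K(t)=(1+t)^{-\beta}\cos(2\pi t)$, then $\mathcal N_{\Id}\pto\infty$, although $c$ is stationary.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:con}

Inference on the diurnal correlation curve depends on the stochastic covariance only through its long-run mean and its intraday contrasts. In the Gaussian and Markov models of Theorem \ref{th:memory}, these contrasts behave like martingale differences even when volatility is rough and has long memory. Under our moment and rate conditions, the test of CHL with clipped thresholds therefore remains valid in these models, whatever the block length.

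We have not treated microstructure noise or asynchronous trading. Nor have we determined the size of the test when $Q\mathcal H=0$, as happens when the covariance is deterministic. That case calls for a different normalization.

\appendix
\section{Proofs}

We write $\|\xi\|_p=(\E|\xi|^p)^{1/p}$, with $\|\xi\|$ in place of $|\xi|$ if $\xi$ is a random curve. The constant $C$ may change from line to line. We set $\mathbf c_t(\tau)=c_{t-1+\tau}$ and $H=H_T$.

Let $e_1,\dots,e_T$ be centered and jointly Gaussian, independent of $\mathcal F$, with $\E(e_se_t)=\omega((t-s)/H)$. These are the multipliers of the dependent wild bootstrap \citep{Shao}. For an array $x=(x_t)_{t\le T}$, put
\[
S(x)=T^{-1/2}\sum_{t=1}^Tx_t,\qquad S^*(x)=T^{-1/2}\sum_{t=1}^Te_tx_t .
\]
We may take $\widehat{\mathcal H}=S^*(\hat\xi)$. Expectation given $\mathcal F$ is denoted by $\E^*$. By the form of $\omega$, the conditional covariance operator of $S^*(x)$ is
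\begin{equation}\label{eq:cov}
\frac1T\int_{1-H}^T\Phi_b(x)\otimes\Phi_b(x)\dd b,\qquad\Phi_b(x)=H^{-1/2}\sum_{t=1}^T\phi\Bigl(\frac{t-b}H\Bigr)x_t .
\end{equation}
Finally, let
\[
\mathsf b_i=\sqrt n\int_{(i-1)/n}^{i/n}\sigma_s\dd W_s,\qquad
\zeta_i=\mathsf b_i\mathsf b_i^\top-n\int_{(i-1)/n}^{i/n}c_s\dd s,\qquad
\eta_t(\tau)=\frac1{k_n}\sum_{i\in\mathcal I(t,\tau)}\zeta_i .
\]
By It\^o's formula, the Burkholder--Davis--Gundy (BDG) inequality, and (B), the $\zeta_i$ are martingale differences for $(\mathcal F_{i/n})$ with $\|\zeta_i\|_4\le C$.

We begin with five lemmas. The first is the criterion of \citet{Han}, whose short proof we include for the Hilbert space setting.

\begin{lemma}\label{le:hannan}
Let $(\mathcal G_t)_{t\in\mathbb Z}$ be generated by a stationary ergodic sequence, and let $U_t$ be a fixed square-integrable $\mathcal L^2$-valued function of that sequence up to time $t$. Put $\mathcal P_t=\E(\cdot\mid\mathcal G_t)-\E(\cdot\mid\mathcal G_{t-1})$. Suppose $\|\E(U_j\mid\mathcal G_0)\|_2\to0$ and $\sum_{j\ge0}\|\mathcal P_0U_j\|_2<\infty$. Then the stationary ergodic martingale differences $D_t=\sum_{j\ge0}\mathcal P_tU_{t+j}$ satisfy $\|\sum_{t=1}^N(U_t-D_t)\|_2=o(\sqrt N)$.
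\end{lemma}

\begin{proof}
We have $U_t=\sum_{j\ge0}\mathcal P_{t-j}U_t$. After cancellation, $\sum_{t=1}^N(\mathcal P_{t-j}U_t-\mathcal P_tU_{t+j})$ consists of $2(j\wedge N)$ orthogonal terms of norm $\|\mathcal P_0U_j\|_2$. Divide by $\sqrt N$, sum over $j$, and use dominated convergence.
\end{proof}

\begin{lemma}\label{le:hf}
Under (J), (B), and (S), $\hat c_t=\Pi\mathbf c_t+\eta_t+R_t$, where $\|\sum_{t\in I}R_t\|_2\le\epsilon_n|I|^{1/2}$ for all $I\subset\{1,\dots,T\}$ and some $\epsilon_n\to0$.
\end{lemma}

\begin{proof}
Put $\delta=n^{r/2-1}$ and $\Lambda=n^{1-2\varpi}$. Then \eqref{eq:rate} says that $\Lambda\delta=o(T^{-1/2})$ and $\Lambda^2\delta=o(k_n)$. Write $\E_{i-1}$ for expectation given $\mathcal F_{(i-1)/n}$. Call an adapted array $(y_i)$ \emph{small} if
\[
\max_i\|y_i\|_2=o(k_n^{1/2})\quad\text{and}\quad\max_i\|\E_{i-1}y_i\|_2=o(T^{-1/2}).
\]
Splitting $y_i$ into a martingale difference and its conditional mean gives, uniformly in $\tau$ and $I$,
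\[
\Bigl\|\frac1{k_n}\sum_{t\in I}\sum_{i\in\mathcal I(t,\tau)}y_i\Bigr\|_2=o(|I|^{1/2})+o(|I|T^{-1/2})=o(|I|^{1/2}).
\]
Let $\mathsf z_i=\sqrt n\,\widetilde\Delta_i^nZ$. Since $R_t$ is the block average of $\mathsf z_i\mathsf z_i^\top-\mathsf b_i\mathsf b_i^\top$, it suffices to write this difference as a small array plus a term whose absolute value is bounded by a small array.

\emph{Step 1: decomposition of the return.} Let $u=n^{-1/2}$. Split each coordinate of $J$ into the sum of its jumps larger than $u$ in absolute value, the compensated sum $J'$ of the other jumps, and a drift $\int_0^ta'_s\dd s$. Here $a_s'^\wp=\int_{|x|\le u}xF_s^\wp(\mathrm dx)$ if $r\le1$, and $a_s'^\wp=-\int_{u<|x|\le1}xF_s^\wp(\mathrm dx)$ if $r>1$. By (J), for $p\ge2$,
\begin{equation}\label{eq:jb}
|a_s'^\wp|\le\sqrt n\,\delta\chi_s,\qquad F_s^\wp(|x|>u)\le n\delta\chi_s,\qquad\int_{|x|\le u}|\sqrt n\,x|^pF_s^\wp(\mathrm dx)\le n\delta\chi_s .
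\end{equation}
Set
\[
\mathsf s_i=\sqrt n\,\Delta_i^nJ',\qquad\mathsf a_i=n^{-1/2}a_{(i-1)/n},\qquad\mathsf r_i=\sqrt n\int_{(i-1)/n}^{i/n}(a_s-a_{(i-1)/n}+a'_s)\dd s,
\]
and $\mathsf g_i=\mathsf b_i+\mathsf s_i+\mathsf a_i+\mathsf r_i$. We use the BDG inequality for compensated jump integrals \citep[Section 2.1.5]{JP}. It bounds the $p$th moment by a constant times the $(p/2)$th moment of the predictable variation plus the expected sum of the $p$th absolute powers of the jumps. With \eqref{eq:jb}, it gives $\E|\mathsf s_i|^p\le C_p\delta$ for $p\ge2$. By (B) and \eqref{eq:jb}, $\mathsf g_i$ and $\mathsf r_i$ have bounded moments of all orders, and $\|\mathsf r_i\|_2\le C\delta$. The last bound uses the H\"older condition on $a$ if $r<1$, and $n^{-1/2}\le\delta$ if $r\ge1$.

\emph{Step 2: $\mathsf g_i\mathsf g_i^\top-\mathsf b_i\mathsf b_i^\top$ is small.} The terms containing $\mathsf r_i$ are bounded by $C|\mathsf r_i|(|\mathsf g_i|+|\mathsf r_i|)$. By H\"older's inequality, this has $L^2$ norm at most $C_\epsilon\|\mathsf r_i\|_{2+\epsilon}$. As $\Lambda$ is a positive power of $n$, interpolation between $L^2$ and $L^4$ gives $\|\mathsf r_i\|_{2+\epsilon}\le C\Lambda\delta$ for small $\epsilon>0$. Next, $\|\mathsf a_i\mathsf a_i^\top\|_2\le C/n\le C\delta$.

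The terms $\mathsf a_i(\mathsf b_i+\mathsf s_i)^\top$ and $\mathsf b_i\mathsf s_i^\top$, and their transposes, have $L^2$ norm $o(1)$ and conditional mean zero. For the latter term this holds because continuous and purely discontinuous martingales are orthogonal. Lastly, $\|\mathsf s_i\mathsf s_i^\top\|_2=o(1)$, and $\|\E_{i-1}|\mathsf s_i|^2\|_2\le C\delta$ by \eqref{eq:jb}.

\emph{Step 3: truncation.} Let $E_i$ be the event that some coordinate has a jump larger than $u$ in absolute value in the $i$th interval. Let $l_n$ be $\sqrt n$ times the floor in \eqref{eq:thr}. If $E_i$ does not occur and $|\mathsf g_i|\le l_n$, then $\mathsf z_i=\mathsf g_i$. Moreover, $|\mathsf z_i|^2\le C\Lambda$ and $l_n^2\le C\Lambda$. Whatever the thresholds,
\[
|\mathsf z_i\mathsf z_i^\top-\mathsf g_i\mathsf g_i^\top|\le C\Lambda\one_{E_i}+C(\Lambda+|\mathsf g_i|^2)\one_{\{|\mathsf g_i|>l_n\}},
\]
and the right side is adapted. By \eqref{eq:jb}, its first term has $L^2$ norm at most $C\Lambda\delta^{1/2}$, and the conditional mean of that term has $L^2$ norm at most $C\Lambda\delta$. By Markov's inequality, the second term has $L^2$ norm $O(n^{-p})$ for every $p$, since $l_n$ grows as a positive power of $n$. As $T=o(n^2)$, both terms are small.
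\end{proof}

Call an $\mathcal F$-measurable array $(x_t)_{t\le T}$ \emph{negligible} if, for every sequence $N=N_n\to\infty$, we have $\max_I\|\sum_{t\in I}x_t\|_2=o(\sqrt N)$. The maximum is over intervals $I\subset\{1,\dots,T\}$ with $|I|\le N$. The arrays $(R_t)$ and $(A_t-D_t)$ are negligible. The property is preserved by sums and by uniformly bounded deterministic linear maps.

\begin{lemma}\label{le:neg}
If $x$ is negligible, then $\|S(x)\|_2\to0$. If $H\to\infty$ and $H\le T$, then also $\|S^*(x)\|_2\to0$.
\end{lemma}

\begin{proof}
For the first claim take $N=T$. For the second, $\Phi_b(x)$ involves at most $H+1$ consecutive days, and $\phi$ has bounded variation. Summation by parts gives $\sup_b\|\Phi_b(x)\|_2\to0$. Now take the expected trace in \eqref{eq:cov}.
\end{proof}

\begin{lemma}\label{le:D}
We have $S(D)\dto\mu\mathcal W$. If $H/T\to0$, the conditional law of $S^*(D)$ converges weakly, in probability, to the same limit.
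\end{lemma}

\begin{proof}
Suppose first that $D_t$ is bounded and takes values in a finite-dimensional subspace. The first claim is then the CLT for stationary ergodic square-integrable martingale differences \citep{Bil}. The conditional covariance of the Gaussian vector $S^*(D)$ is $T^{-1}\sum_{s,t}\omega((t-s)/H)D_s\otimes D_t$. Its diagonal part converges to $\E(D_1\otimes D_1)$ by the ergodic theorem. The part with $s<t$ is a sum of martingale differences in $t$, with second moment $O(H/T)$, and the part with $s>t$ is its transpose. This proves the second claim.

In general, take a function $f$ with finitely many values such that $\|f(D_1)-D_1\|_2\le\epsilon$, and put $D_t'=f(D_t)-\E(f(D_t)\mid D_s,\,s<t)$. The first paragraph applies to $D'$. By orthogonality, $\|S(D-D')\|_2\le\epsilon$ and $\|S^*(D-D')\|_2\le\epsilon$. A Gaussian pair with the covariance of $(D_1,D_1')$ couples the two limits within $\epsilon$ in $L^2$. Let $\epsilon\to0$.
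\end{proof}

\begin{lemma}\label{le:noise}
Let (B) hold. Let $\varepsilon_t=\ell_n\cdot\eta_t$, where $\ell_n:[0,1]\to\R^3$ is deterministic, uniformly bounded, and constant on blocks. Put $\beta_n=T^{-1}\sum_t\|\varepsilon_t\|^2$. Let $\mathcal X_n$ be either $S(\varepsilon)$, or $S^*(\varepsilon)$ with $H\ge1$ and $H/T\to0$. Then:
\begin{enumerate}
\item[(i)] $\sup_\tau\|\mathcal X_n(\tau)\|_4^2\le C/k_n$ and $\E\beta_n\le C/k_n$;
\item[(ii)] $\langle\mathcal X_n,\mathcal Y_n\rangle\pto0$ for every tight sequence $\mathcal Y_n$ in $\mathcal L^2$;
\item[(iii)] $\|\mathcal X_n\|^2-\beta_n\pto0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For deterministic weights $w=(w_t)$, Burkholder's and Minkowski's inequalities give
\begin{equation}\label{eq:n1}
\sup_\tau\Bigl\|\sum_tw_t\varepsilon_t(\tau)\Bigr\|_4^2\le C|w|^2/k_n .
\end{equation}
If $f$ is constant on blocks, then $\langle\varepsilon_t,f\rangle=n^{-1}\sum_if(\tau_i)\,\ell_n(\tau_i)\cdot\zeta_i$. The sum runs over the returns of day $t$, and $\tau_i$ is a time of day in the block of $i$. If also $f$ is $\mathcal F_s$-measurable and $w_t=0$ for $t\le s$, where $s$ is an integer, then orthogonality and the Cauchy--Schwarz inequality give
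\begin{equation}\label{eq:n2}
\E\Bigl\langle\sum_tw_t\varepsilon_t,f\Bigr\rangle^2\le\frac{C|w|^2}n\int_0^1\|f(\tau)\|_4^2\dd\tau .
\end{equation}

Part (i) follows from \eqref{eq:n1}, after conditioning on the multipliers in the case of $S^*$. In the same way, \eqref{eq:n2} applied to $\Pi f$ gives $\E\langle\mathcal X_n,f\rangle^2\le C\|f\|^2/n$ for deterministic $f$. Since $\|\mathcal X_n\|=O_p(1)$, covering a compact set by finitely many small balls yields (ii).

For (iii), both $\|S(\varepsilon)\|^2-\beta_n$ and $\E^*\|S^*(\varepsilon)\|^2-\beta_n$ have the form
\[
\frac2T\sum_t\Bigl\langle\varepsilon_t,\sum_{s<t}w_{st}\varepsilon_s\Bigr\rangle,\qquad|w_{st}|\le1 .
\]
The summands are martingale differences. By \eqref{eq:n1} and \eqref{eq:n2}, the $t$th has second moment at most $Ct/n$, so the expression is $O_p(n^{-1/2})$.

It remains to bound the conditional variance of $\|S^*(\varepsilon)\|^2$. For a centered Gaussian element, this is twice the squared Hilbert--Schmidt norm of the covariance. By \eqref{eq:cov}, it equals
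\[
\frac2{T^2}\int_{1-H}^T\int_{1-H}^T\langle\Phi_b(\varepsilon),\Phi_{b'}(\varepsilon)\rangle^2\dd b\dd b' .
\]
The expected integrand is at most $C$ by \eqref{eq:n1}. If $b'>b+H$, every day in $\Phi_b$ precedes every day in $\Phi_{b'}$, and \eqref{eq:n2} improves the bound to $C/n$. Hence, the conditional variance has expectation $O(H/T+1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:memory}]
(a) Put $\mu=\E\int\mathbf c_1$, $c_u=\E\mathbf c_1/\mu$, and $\mathcal G_t=\sigma(c_s:s\le t)$. Mixing implies ergodicity, which gives (M)(i). The variable $A_j(\tau)$ is centered, has bounded moments, and depends on $(c_s)_{s\ge j-1}$.

\citet[Lemma 2.1]{McL} shows that $\|\E(\xi\mid\mathcal G)-\E\xi\|_2\le C\alpha(\mathcal G,\sigma(\xi))^{1/2-1/p}\|\xi\|_p$ for $p\ge2$. With $p$ large, this gives $\|\E(A_j\mid\mathcal G_0)\|_2=O(j^{-1/2-\epsilon})$ for some $\epsilon>0$. By stationarity and orthogonality,
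\[
\sum_{j=N}^{2N-1}\|\mathcal P_0A_j\|_2\le\sqrt N\Bigl(\sum_{j\ge N}\|\mathcal P_{N-j}A_N\|_2^2\Bigr)^{1/2}\le\sqrt N\,\|\E(A_N\mid\mathcal G_0)\|_2=O(N^{-\epsilon}).
\]
Sum over dyadic $N$ and apply Lemma \ref{le:hannan}.

\medskip
For (b) and (c), put
\[
U_t(\tau)=G(M_{t-1+\tau})-\int_{t-1}^tG(M_s)\dd s .
\]
Since $\int c_u=(1,1,1)$, we have $A_t=c_u(U_t-\int c_uU_t)$, which is a bounded linear image of $U_t$. It therefore suffices to approximate $U_t$ by martingale differences. We do this for scalar $G$, in a filtration that does not depend on $G$. Once the unit time shift is known to be ergodic, (M)(i) holds with $\mu=\E G(M_0)$.

\medskip
(b) Let $(P_s)$ be the semigroup, $\|\cdot\|_\nu$ the norm of complex $L^2(\nu)$, and $\mathsf R_j=(2\pi\ii j-\mathsf L)^{-1}$. Differentiating $e^{-2\pi\ii js}P_s\mathsf R_jf$ in $s$ gives
\begin{equation}\label{eq:four}
\int_0^1e^{-2\pi\ii js}P_sf\dd s=(\Id-P_1)\mathsf R_jf=\mathsf R_j(\Id-P_1)f,\qquad j\ne0 .
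\end{equation}
If $P_1f=f$, then $s\mapsto P_sf$ is constant by \eqref{eq:four}, so $f$ is constant by ergodicity. By the Markov property, the unit shift is therefore ergodic.

We next show that $\sum_{j\ne0}\|\mathsf R_jG\|_\nu^2<\infty$, by a comparison of resolvents familiar from \citet{Pru}. Let $\mathsf R_j'=(1+2\pi\ii j-\mathsf L)^{-1}$. Then $\mathsf R_j'G=\int_0^\infty e^{-s-2\pi\ii js}P_sG\dd s$ is the $j$th Fourier coefficient of the bounded map $\tau\mapsto\sum_{l\ge0}e^{-l-\tau}P_{l+\tau}G$ on $[0,1]$. Bessel's inequality gives $\sum_j\|\mathsf R_j'G\|_\nu^2<\infty$. The claim follows from $\mathsf R_j=(\Id+\mathsf R_j)\mathsf R_j'$ and \eqref{eq:res}.

Hence, $u(x)(\tau)=\sum_{j\ne0}(\mathsf R_jG)(x)e^{2\pi\ii j\tau}$ defines a real curve with $\E\|u(M_0)\|^2<\infty$. The zeroth Fourier coefficient of $U_t$ vanishes. The $j$th is $\int_0^1e^{-2\pi\ii js}G(M_{t-1+s})\dd s$, so \eqref{eq:four} gives
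\[
\E(U_t\mid M_s,\,s\le t-1)=u(M_{t-1})-\E\bigl(u(M_t)\mid M_s,\,s\le t-1\bigr).
\]
Thus, $U_t+u(M_t)-u(M_{t-1})$ is a stationary ergodic martingale difference sequence. Its partial sums differ from those of $U_t$ by a term that is bounded in $L^2$. This proves (M)(ii).

If $M$ is reversible, then $\mathsf L$ is self-adjoint and $\|\mathsf R_j\|_{\mathrm{op}}\le1/(2\pi|j|)$. If the jump rate is at most $\lambda$, then $\mathsf L=\lambda(\mathsf P-\Id)$ for a contraction $\mathsf P$. The Neumann series then gives $\|\mathsf R_j\|_{\mathrm{op}}\le1/(|\lambda+2\pi\ii j|-\lambda)$.

\medskip
(c) Let $\mathcal G_t$ be generated by the increments of $B$ up to time $t$. The daily increment paths are i.i.d., so the unit shift is ergodic. By the zero--one law and $\E U_j=0$, we have $\|\E(U_j\mid\mathcal G_0)\|_2\to0$. After a linear change of coordinates, $M_0$ is standard normal. We may assume that $V(t_0)<\infty$. Then $K(t)\to0$, so $|K(t)|\le V(t)$ for $t\ge t_0$. If the entries of $K$ are eventually monotone, then $V\le C|K|$ eventually, which gives \eqref{eq:V}.

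\emph{Step 1: a variance bound for all $G$.} The matrix $\varrho(t)=\E(M_tM_0^\top)=\int_0^\infty K(t+s)K(s)^\top\dd s$ tends to zero. Its total variation on $[t_0,\infty)$ is at most $\int_0^\infty V(t_0+s)|K(s)|\dd s$, which is finite by \eqref{eq:V}. As in \citet{BM}, we expand $G$ in Hermite polynomials and obtain
\[
\gamma(t):=\operatorname{cov}(G(M_t),G(M_0))=\sum_{q\ge1}g_q^\top\varrho(t)^{\otimes q}g_q,\qquad\sum_{q\ge1}|g_q|^2=\operatorname{var}G(M_0).
\]
Choose $t_1\ge t_0$ such that $\|\varrho(t)\|_{\mathrm{op}}\le1/2$ for $t\ge t_1$. For $t,t'\ge t_1$,
\[
\|\varrho(t)^{\otimes q}-\varrho(t')^{\otimes q}\|_{\mathrm{op}}\le q2^{1-q}\|\varrho(t)-\varrho(t')\|_{\mathrm{op}}\le\|\varrho(t)-\varrho(t')\|_{\mathrm{op}} .
\]
So the total variation of $\gamma$ on $[t_1,\infty)$ is at most $C\|G(M_0)\|_2^2$. Now
\[
\E\langle U_1,U_{1+l}\rangle=\gamma(l)-\int_0^1\int_0^1\gamma(l+s-s')\dd s\dd s'
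\]
is bounded in absolute value by the oscillation of $\gamma$ on $[l-1,l+1]$. These oscillations are summable, even if $\gamma$ is not. Hence,
\begin{equation}\label{eq:varG}
\Bigl\|\sum_{t=1}^NU_t\Bigr\|_2\le C\sqrt N\,\|G(M_0)\|_2,
\end{equation}
where $C$ depends only on $K$.

\emph{Step 2: trigonometric $G$.} Let $G(x)=\exp(\ii\theta^\top x)$ and $f=\theta^\top K$. Write $\theta^\top M_t=x_t+y_t+z_t$, where the three terms integrate $f(t-s)\dd B_s$ over $(-\infty,-1]$, $(-1,0]$, and $(0,t]$. By independence,
\[
\mathcal P_0G(M_t)=e^{\ii x_t}\bigl(e^{\ii y_t}-\E e^{\ii y_t}\bigr)\E e^{\ii z_t}.
\]
Let $j\ge t_0$ and $t,t'\in[j,j+1]$. The It\^o isometry and $\E e^{\ii z_t}=\exp(-\frac12\int_0^t|f(s)|^2\dd s)$ give
\begin{gather*}
\|y_t\|_2\le CV(j),\qquad\|y_t-y_{t'}\|_2\le C\{V(j)-V(j+2)\},\qquad|\E e^{\ii z_t}-\E e^{\ii z_{t'}}|\le CV(j)^2,\\
\|x_t-x_{t'}\|_2^2\le C\int_j^\infty\{V(s)-V(s+1)\}^2\dd s\le CV(j)\int_j^{j+1}V(s)\dd s\le CV(j)^2 .
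\end{gather*}
Changing the three factors one at a time, and using the independence of $x$ and $y$, we get
\[
\|\mathcal P_0\{G(M_t)-G(M_{t'})\}\|_2\le C\{V(j)^2+V(j)-V(j+2)\}.
\]
The same bound holds for $\|\mathcal P_0U_{j+1}\|_2$, and it is summable in $j$. So Lemma \ref{le:hannan} applies to every real trigonometric polynomial.

\emph{Step 3: general $G$.} Trigonometric polynomials with arbitrary frequencies are dense in $L^2$ of the law of $M_0$. Take a sequence $G^l\to G$ of them, with contrasts $U^l$ and martingale differences $D^l$. By orthogonality and \eqref{eq:varG},
\[
\|D_1^l-D_1^{l'}\|_2=\lim_{N\to\infty}N^{-1/2}\Bigl\|\sum_{t=1}^N(U_t^l-U_t^{l'})\Bigr\|_2\le C\|(G^l-G^{l'})(M_0)\|_2 .
\]
So $D^l$ converges in $L^2$ to a stationary ergodic martingale difference sequence $D^\infty$. By \eqref{eq:varG} again,
\[
\limsup_{N\to\infty}N^{-1/2}\Bigl\|\sum_{t=1}^N(U_t-D_t^\infty)\Bigr\|_2\le2C\|(G-G^l)(M_0)\|_2,
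\]
and the right side tends to zero as $l\to\infty$.

\medskip
\emph{The converse.} Let $U_t(f)$ be the contrast formed from $f$. By the hypothesis and linearity, the bounded linear maps $f\mapsto N^{-1/2}\sum_{t\le N}U_t(f)$ on complex $L^2(\nu)$ are pointwise bounded in $N$. By the Banach--Steinhaus theorem, their norms are at most some $C_0$. Taking the $j$th Fourier coefficient and conditioning on $M_0$ gives
\[
\Bigl\|\int_0^Ne^{-2\pi\ii js}P_sf\dd s\Bigr\|_\nu\le C_0\sqrt N\,\|f\|_\nu,\qquad j\ne0 .
\]
For $f$ in the domain of $\mathsf L$, we have $\|e^{-2\pi\ii js}P_sf-f\|_\nu\le s\|(2\pi\ii j-\mathsf L)f\|_\nu$. Thus,
\[
N\|f\|_\nu\le C_0\sqrt N\,\|f\|_\nu+\tfrac12N^2\|(2\pi\ii j-\mathsf L)f\|_\nu .
\]
Fix $N\ge4C_0^2$. Then $\|f\|_\nu\le N\|(2\pi\ii j-\mathsf L)f\|_\nu$ for all $j\ne0$. The spectrum of $\mathsf L$ lies in the closed left half-plane. A spectral point on the imaginary axis is therefore a boundary point of the spectrum, and hence an approximate eigenvalue. The last inequality excludes this at $2\pi\ii j$. So $\mathsf R_j$ exists and has norm at most $N$.
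\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
(a) Put $\theta_n=\Pi c_u$, $h_n=\sqrt T(\hat c_u-\theta_n)$, and $\check A_t=\hat c_t-\theta_n\int\hat c_t$, so that $h_n=S(\check A)/\bar c$. By Lemma \ref{le:hf},
\begin{equation}\label{eq:check}
\check A_t=\Pi A_t+\eta_t+\Bigl(R_t-\theta_n\int R_t-\theta_n\int\eta_t\Bigr).
\end{equation}
The variables $\int\eta_t$ are martingale differences with $L^2$ norm $O(n^{-1/2})$, so the term in parentheses is negligible. By (M)(ii), so is $\check A_t-\Pi D_t-\eta_t$. The same bounds and (M)(i) give $\bar c\pto\mu$. By Lemmas \ref{le:neg}--\ref{le:noise},
\begin{equation}\label{eq:h}
h_n=\{\Pi_\infty S(D)+S(\eta)\}/\mu+o_p(1).
\end{equation}
Here we replaced $\Pi$ by $\Pi_\infty$, because $S(D)$ is tight and strong convergence of operators is uniform on compact sets. As $\|S(\eta)\|=O_p(k_n^{-1/2})$, the claims about $\hat c_u$ follow.

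To pass to $\hat k_u$, we adapt the argument of Lemma A.3 in CHL to a sequence $h_n$ that need not be tight. Let $|B|$ denote Lebesgue measure. For any random sets $B_n\subset[0,1]$,
\begin{equation}\label{eq:ui}
|B_n|\pto0\quad\Longrightarrow\quad\|h_n\one_{B_n}\|\pto0 .
\end{equation}
For the tight term in \eqref{eq:h}, this holds because compact subsets of $\mathcal L^2$ are uniformly square-integrable. For $S(\eta)$, it follows from Lemma \ref{le:noise}(i) and H\"older's inequality.

Fix $0<\epsilon\le c_L/2$ and take $B_n=\{\tau:|\hat c_u(\tau)-\theta_n(\tau)|>\epsilon\}$. Then $T|B_n|\le\epsilon^{-2}\|h_n\one_{B_n}\|^2$. This first gives $|B_n|\pto0$ and then, by \eqref{eq:ui},
\begin{equation}\label{eq:bad}
T|B_n|\pto0 .
\end{equation}
The matrices $\hat c_t(\tau)$ are positive semidefinite, so $|\hat k_u|\le\hat\kappa:=(\bar c^X\bar c^Y)^{1/2}/|\bar c^{XY}|=O_p(1)$. By (ND), $g$ and its first two derivatives are uniformly bounded within distance $c_L/2$ of the values of $\theta_n$. Using Taylor's formula off $B_n$, we get
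\[
\bigl\|\sqrt T(\hat k_u-g(\theta_n))-\nabla g(\theta_n)\cdot h_n\bigr\|\le C\epsilon\|h_n\|+(\hat\kappa+C)(T|B_n|)^{1/2}+C\|h_n\one_{B_n}\| .
\]
As $\epsilon$ is arbitrary, the left side is $o_p(1)$.

Define $Lf=\nabla g(\Pi_\infty c_u)\cdot(\Pi_\infty f/\mu)$ and $\varepsilon_t=\nabla g(\theta_n)\cdot(\eta_t/\mu)$. The functions $\nabla g(\theta_n)$ converge boundedly and in measure to $\nabla g(\Pi_\infty c_u)$, so the associated multiplication operators converge strongly. Hence,
\begin{equation}\label{eq:lin}
\sqrt T\bigl(\hat k_u-g(\theta_n)\bigr)=LS(D)+S(\varepsilon)+o_p(1),\qquad LS(D)\dto\mathcal H .
\end{equation}
Lemma \ref{le:noise}(i) completes the proof of (a).

(b) Sufficiency follows from (a). Conversely, suppose that $\sqrt T(\hat c_u-c_u)$ is tight. The operator $\Id-\Pi$ tends to zero uniformly on compact sets and maps this sequence to $\sqrt T(\Pi c_u-c_u)$. This proves the second condition in \eqref{eq:iff}. It follows that $h_n$ is tight, and by \eqref{eq:h} so is $S(\eta)$. Lemma \ref{le:noise}(ii) with $\mathcal X_n=\mathcal Y_n=S(\eta^X)$ gives $\|S(\eta^X)\|\pto0$. By Lemma \ref{le:noise}(i), also $\E\|S(\eta^X)\|^2\to0$.

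Let $v_i=n\int_{(i-1)/n}^{i/n}c_s^X\dd s$. By It\^o's formula, $(\mathsf b_i^X)^4-6(\mathsf b_i^X)^2v_i+3v_i^2$ has mean zero. Equivalently, $2\E v_i^2=\E(\zeta_i^X)^2-4\E(\zeta_i^Xv_i)$. The Cauchy--Schwarz inequality then gives $\|\zeta_i^X\|_2\ge(\sqrt6-2)\|v_i\|_2$. By Jensen's inequality,
\[
\E\|S(\eta^X)\|^2=\frac1{k_nnT}\sum_{i=1}^{nT}\E(\zeta_i^X)^2\ge\frac{(\sqrt6-2)^2}{k_n}\,\E\Bigl(\frac1T\int_0^Tc_s^X\dd s\Bigr)^2 .
\]
By Fatou's lemma, the last expectation has lower limit at least $(\mu^X)^2>0$. Thus, $k_n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:test}]
We keep the notation of the previous proof and take $\beta_n=T^{-1}\sum_t\|\varepsilon_t\|^2$. We first show that
\begin{equation}\label{eq:linstar}
\widehat{\mathcal H}=LS^*(D)+S^*(\varepsilon)+o_p(1).
\end{equation}
Write $\widehat{\mathcal H}=\nabla g(\hat c_u)\cdot h_n^*$ with $h_n^*=S^*(\hat A)/\bar c$. We have $\hat A_t=\check A_t-T^{-1/2}h_n\int\hat c_t$. By Lemma \ref{le:hf}, the variables $\int\hat c_t$ are bounded in $L^2$. Since $|\omega|\le1$ and $\omega$ vanishes outside $[-1,1]$, it follows that $\|S^*(\int\hat c)\|_2^2\le CH$, whatever the memory. Hence, $S^*(\hat A)=S^*(\check A)+O_p(\sqrt{H/T})$. Lemmas \ref{le:neg}--\ref{le:noise} give
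\[
h_n^*=\{\Pi_\infty S^*(D)+S^*(\eta)\}/\mu+o_p(1),
\]
so $h_n^*$ also satisfies \eqref{eq:ui}. With $B_n$ as in \eqref{eq:bad},
\begin{equation}\label{eq:three}
\|\widehat{\mathcal H}-\nabla g(\theta_n)\cdot h_n^*\|\le C\epsilon\|h_n^*\|+C\|h_n^*\one_{B_n}\|+\|\widehat{\mathcal H}\one_{B_n}\| .
\end{equation}

On $B_n$ the estimated gradient can be arbitrarily large, but $\hat\xi_t$ is self-normalized. Indeed, positive semidefiniteness and the Cauchy--Schwarz inequality give, at every $\tau$,
\[
\sum_t\frac{|\hat A_t^\wp|}{\bar c^\wp}\le2T\hat c_u^\wp\quad(\wp=X,Y),\qquad
\sum_t\frac{|\hat A_t^{XY}|}{|\bar c^{XY}|}\le T\hat\kappa(1+\hat\kappa)(\hat c_u^X\hat c_u^Y)^{1/2}.
\]
As $\nabla g(x,y,z)=(-g/(2x),(xz)^{-1/2},-g/(2z))$, it follows that $\sum_t|\hat\xi_t|\le T(3\hat\kappa+\hat\kappa^2)$. By \eqref{eq:bad},
\[
\E^*\|\widehat{\mathcal H}\one_{B_n}\|^2\le\frac1T\int_{B_n}\Bigl(\sum_t|\hat\xi_t(\tau)|\Bigr)^2\dd\tau\le(3\hat\kappa+\hat\kappa^2)^2\,T|B_n|\pto0 .
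\]
So the left side of \eqref{eq:three} is $o_p(1)$, and \eqref{eq:linstar} follows in the same way as \eqref{eq:lin}.

By Lemma \ref{le:noise}(ii) with $\mathcal Y_n=1$, applying $Q$ changes $S(\varepsilon)$ and $S^*(\varepsilon)$ by $o_p(1)$. We now apply $Q$ to \eqref{eq:lin} and \eqref{eq:linstar} and expand the squared norms. Lemma \ref{le:noise}(ii) removes the cross terms, and Lemma \ref{le:noise}(iii) gives
\[
\|Q\widehat{\mathcal H}\|^2=\|QLS^*(D)\|^2+\beta_n+o_p(1)
\]
and, if $\vartheta_n\to\vartheta$,
\[
\mathcal N_Q=\|QLS(D)+\vartheta\|^2+\beta_n+o_p(1).
\]
Lemma \ref{le:D} now proves (a) and the first claim in (b).

If $\E\|Q\mathcal H\|^2>0$, then $\|Q\mathcal H\|^2$ is a weighted sum of independent $\chi^2(1)$ variables with at least one positive weight. Its distribution function is continuous and strictly increasing on $[0,\infty)$, so (a) gives $\hat q_{1-\alpha}-\beta_n\pto q_{1-\alpha}$. The law of $\|Q\mathcal H+\vartheta\|^2$ has no atoms, and the second claim in (b) follows.

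For (c), \eqref{eq:lin} gives $\mathcal N_Q^{1/2}\ge\|\vartheta_n\|-O_p(1)$, while $\hat q_{1-\alpha}=O_p(1)$ by (a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:size}]
(a) By \eqref{eq:H0}, the three entries of $\Pi c_u$ coincide. So $\vartheta_n=0$ for every $m$.

(b) Let $k_u=\kappa$ and $f=(c_u^X/c_u^Y)^{1/2}$, which is bounded away from zero. Let $E_j$ denote the average over block $j$ with weight $c_u^Y$. On this block, $g(\Pi c_u)=\kappa E_jf/(E_jf^2)^{1/2}$, and
\[
0\le1-\frac{E_jf}{(E_jf^2)^{1/2}}\le\frac{E_jf^2-(E_jf)^2}{E_jf^2}\le Cm^{-2\gamma}.
\]
Since $Q_{\mathrm c}$ annihilates constants, $\|\vartheta_n\|\le C\sqrt T\,m^{-2\gamma}\to0$.

(c) Here $T^{-1/2}\vartheta_n\to Q(k_u-1)\ne0$. In each case the claim follows from Theorem \ref{th:test}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:local}]
Lemmas \ref{le:hf} and \ref{le:noise} depend on the model only through the constants in (J) and (B). Moreover, $T^{-1}\int_0^T\psi_n(s)c_s\dd s\pto\mu$ and $c_u^n\to c_u$ uniformly. The new contrast is $A_t^n=\psi_n\mathbf c_t-c_u^n\int\psi_n\mathbf c_t$. Substituting $\mathbf c_t=A_t+c_u\int\mathbf c_t$ and using $\int A_t=0$, we get
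\[
A_t^n-A_t=(\psi_n-1)A_t-c_u^n\int(\psi_n-1)A_t .
\]
This is the image of $A_t$ under an operator whose norm tends to zero. By (M)(ii), sums of $N$ consecutive terms $A_t$ have $L^2$ norm $O(\sqrt N)$. Hence, $A_t^n-D_t$ is negligible. The proofs of Theorems \ref{th:clt} and \ref{th:test} use no other property of the model.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Put $\epsilon=n^{-\iota}$, $s^2=\epsilon/n$, $\lambda=s^{-r}$, and $\delta=\lambda s^2=n^{-(1+\iota)(1-r/2)}$. Choose $\iota>0$ so small that $\lambda\le n$ and $\sqrt T\delta\to\infty$. Then fix an integer $N\ge1$ with $\iota(N+1)>1+\mathsf c$.

The function $p(x)=\sum_{l=1}^N(1-e^{-x})^l/l$ is a polynomial in $e^{-x}$ that vanishes at $x=0$. So $p(x)=\sum_{l=1}^Nw_l(1-e^{-lx})$ for real numbers $w_l$. Write $p=p^+-p^-$, where $p^\pm$ has the coefficients $w_l^\pm=\max(\pm w_l,0)$. The remainder $q(x)=x-p(x)$ has derivative $(1-e^{-x})^N$, so
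\begin{equation}\label{eq:q}
0\le q'(x)\le x^N,\qquad0\le q(x)\le x^{N+1},\qquad x\ge0 .
\end{equation}
Let $F^\pm=\lambda\sum_lw_l^\pm\mathrm N(0,ls^2)$. These are finite symmetric measures with $\int(|x|^r\wedge1)F^\pm(\mathrm dx)\le C$, uniformly in $n$.

Put $\chi(t)=1+\sin(2\pi t)$, and define two driftless processes with independent increments. The process $\Xi^0$ has spot variance $1/2$ and jump compensator $\chi(t)\,\mathrm dt\,F^+(\mathrm dx)$. The process $\Xi^1$ has spot variance $1/2+\delta\chi(t)$ and jump compensator $\chi(t)\,\mathrm dt\,F^-(\mathrm dx)$. Let $\lambda_i=\lambda\int_{(i-1)/n}^{i/n}\chi(t)\dd t\le2$. The characteristic functions of $\sqrt n\Delta_i^n\Xi^0$ and $\sqrt n\Delta_i^n\Xi^1$ are
\[
\varphi_0(v)=\exp\{-v^2/4-\lambda_ip^+(\epsilon v^2/2)\},\qquad\varphi_1(v)=\varphi_0(v)\exp\{-\lambda_iq(\epsilon v^2/2)\}.
\]
By \eqref{eq:q}, both $|\varphi_0-\varphi_1|$ and $|\varphi_0'-\varphi_1'|$ are at most $C\epsilon^{N+1}(1+|v|)^{2N+3}e^{-v^2/4}$. Let $f$ be the difference of the two densities. The Cauchy--Schwarz inequality and Plancherel's theorem give
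\[
\int_\R|f(x)|\dd x\le C\Bigl(\int_\R(1+x^2)f(x)^2\dd x\Bigr)^{1/2}\le C\epsilon^{N+1}.
\]
By independence, the total variation distance between the laws of all $nT$ increments is at most $CnT\epsilon^{N+1}\to0$.

Let $\rho_t=(3+\sin M_t)/8$, where $M$ is a stationary Ornstein--Uhlenbeck process. Let $Z'$ be a continuous martingale with spot covariance $(\frac12,\rho_t,1)$, independent of $\Xi^0$ and $\Xi^1$. Set $Z^j=Z'+(\Xi^j,0)^\top$ for $j=0,1$. Adding $Z'$ does not increase the total variation distance.

Both models are local sequences based on $c_t=(1,\rho_t,1)$, which satisfies (ND), and also (M) by Theorem \ref{th:memory}(c). The first has $\psi_n=(1,1,1)$ and $k_u^n=1$. The second has $\psi_n=(1+\delta\chi,1,1)$ and
\[
k_u^n(\tau)=\Bigl(\frac{1+\delta}{1+\delta\chi(\tau)}\Bigr)^{1/2}=1-\frac\delta2\sin(2\pi\tau)+O(\delta^2).
\]
Since $\delta\to0$ and $\sqrt T\delta\to\infty$, the proof is complete.
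\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:seasonal}]
Take $c_u=(1,1,1)$, so that $A^X=A^Y=0$. By ergodicity, (M)(i) holds with $\mu=(1,\frac12,1)$. Let $w$ be one-periodic, equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$. As $m$ is even, $\Pi w=w$.

Write $\frac14\sin M_t=\lambda M_t+M_t'$, where $\lambda=\frac14\E\cos M_0>0$ and $M_t'$ contains only Hermite terms of order at least two. Then
\[
\langle S(A^{XY}),w\rangle=\frac\lambda{\sqrt T}\int_0^Tw(t)M_t\dd t+\frac1{\sqrt T}\int_0^Tw(t)M_t'\dd t,
\]
and the two terms are uncorrelated. For both kernels, $M$ has autocovariance $O(t^{1-2\beta})$. So $M'$ has the integrable autocovariance $O(t^{2-4\beta})$, and the second term is $O_p(1)$. The first term is centered Gaussian, with variance at least $\lambda^2\Sigma_T$, where
\[
\Sigma_T=\frac1T\int_0^T\Bigl(\int_0^{T-s}w(s+u)K(u)\dd u\Bigr)^2\dd s .
\]

(a) Theorem \ref{th:memory}(c) gives (M), and $\mathrm H_0$ holds. By Dirichlet's test, $\int_0^\infty w(s+u)K(u)\dd u$ converges uniformly in $s$. It is continuous and periodic in $s$, and it is positive at $s=0$ because $K$ is strictly decreasing. Hence, $\Sigma_T$ has a positive limit, and $\langle\mathcal H,w\rangle=\langle\mathcal W^{XY},w\rangle$ has positive variance. Apply Theorem \ref{th:test}(b) and Corollary \ref{cor:size}(a).

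(b) The periodic function $u\mapsto w(s+u)\cos(2\pi u)$ has mean $(2/\pi)\sin(2\pi s)$. Integration by parts shows that the inner integral in $\Sigma_T$ equals
\[
\frac2\pi\sin(2\pi s)\int_0^{T-s}(1+u)^{-\beta}\dd u+O(1),
\]
uniformly in $s$ and $T$. Thus, $\Sigma_T\to\infty$ and $\|\Pi S(A^{XY})\|\pto\infty$.

Equation \eqref{eq:check} does not rely on (M)(ii), and it gives $h_n=\{\Pi S(A)+O_p(1)\}/\bar c$. So $\|h_n^{XY}\|\pto\infty$, while $\|h_n^X\|$ and $\|h_n^Y\|$ are $O_p(1)$. Finally, $\hat c_u^{XY}=\hat k_u(\hat c_u^X\hat c_u^Y)^{1/2}$ and $|\sqrt{xz}-1|\le|x-1|+|z-1|$ for $x,z\ge0$. Therefore,
\[
\mathcal N_{\Id}^{1/2}\ge\|h_n^{XY}\|-\hat\kappa\bigl(\|h_n^X\|+\|h_n^Y\|\bigr)\pto\infty.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Andersen and Bollerslev(1997)]{AB} Andersen, T. G., and T. Bollerslev, 1997, ``Intraday periodicity and volatility persistence in financial markets,'' \emph{Journal of Empirical Finance}, 4, 115--158.

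\bibitem[Andersen et~al.(2024)]{ASTZ} Andersen, T. G., T. Su, V. Todorov, and Z. Zhang, 2024, ``Intraday periodic volatility curves,'' \emph{Journal of the American Statistical Association}, 119, 1181--1191.

\bibitem[Andersen et~al.(2026)]{ATTTZ} Andersen, T. G., Y. Tan, Z. Tan, V. Todorov, and Z. Zhang, 2026, paper on intraday correlation patterns, as cited in Christensen et al.\ (2026) and Guo et al.\ (2026).

\bibitem[Barrera and Peligrad(2016)]{BP} Barrera, D., and M. Peligrad, 2016, ``Quenched limit theorems for Fourier transforms and periodogram,'' \emph{Bernoulli}, 22, 275--301.

\bibitem[Bennedsen et~al.(2022)]{BLP} Bennedsen, M., A. Lunde, and M. S. Pakkanen, 2022, ``Decoupling the short- and long-term behavior of stochastic volatility,'' \emph{Journal of Financial Econometrics}, 20, 961--1006.

\bibitem[Billingsley(1961)]{Bil} Billingsley, P., 1961, ``The Lindeberg--L\'evy theorem for martingales,'' \emph{Proceedings of the American Mathematical Society}, 12, 788--792.

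\bibitem[Breuer and Major(1983)]{BM} Breuer, P., and P. Major, 1983, ``Central limit theorems for non-linear functionals of Gaussian fields,'' \emph{Journal of Multivariate Analysis}, 13, 425--441.

\bibitem[Christensen et~al.(2026)]{CHL} Christensen, K., U. Hounyo, and Z. Liu, 2026, ``A nonparametric test for diurnal variation in spot correlation processes,'' \emph{Quantitative Economics}, 17, 1143--1202. Result numbers refer to arXiv:2408.02757.

\bibitem[Comte and Renault(1998)]{CR} Comte, F., and E. Renault, 1998, ``Long memory in continuous-time stochastic volatility models,'' \emph{Mathematical Finance}, 8, 291--323.

\bibitem[Gatheral et~al.(2018)]{GJR} Gatheral, J., T. Jaisson, and M. Rosenbaum, 2018, ``Volatility is rough,'' \emph{Quantitative Finance}, 18, 933--949.

\bibitem[Gordin(1969)]{Gor} Gordin, M. I., 1969, ``The central limit theorem for stationary processes,'' \emph{Soviet Mathematics Doklady}, 10, 1174--1176.

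\bibitem[Guo et~al.(2026)]{GJL} Guo, A., Y. Jiang, and Z. Liu, 2026, ``Functional inference for the mean curve of intraday spot correlation,'' arXiv:2610.31208.

\bibitem[Hannan(1973)]{Han} Hannan, E. J., 1973, ``Central limit theorems for time series regression,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 26, 157--170.

\bibitem[Jacod and Protter(2012)]{JP} Jacod, J., and P. Protter, 2012, \emph{Discretization of Processes}, Springer, Berlin.

\bibitem[Jacod and Rei{\ss}(2014)]{JR} Jacod, J., and M. Rei{\ss}, 2014, ``A remark on the rates of convergence for integrated volatility estimation in the presence of jumps,'' \emph{Annals of Statistics}, 42, 1131--1144.

\bibitem[Mancini(2009)]{Man} Mancini, C., 2009, ``Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps,'' \emph{Scandinavian Journal of Statistics}, 36, 270--296.

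\bibitem[McLeish(1975)]{McL} McLeish, D. L., 1975, ``A maximal inequality and dependent strong laws,'' \emph{Annals of Probability}, 3, 829--839.

\bibitem[Peligrad and Wu(2010)]{PW} Peligrad, M., and W. B. Wu, 2010, ``Central limit theorem for Fourier transforms of stationary processes,'' \emph{Annals of Probability}, 38, 2009--2022.

\bibitem[Pr\"uss(1984)]{Pru} Pr\"uss, J., 1984, ``On the spectrum of $C_0$-semigroups,'' \emph{Transactions of the American Mathematical Society}, 284, 847--857.

\bibitem[Rosenblatt(1981)]{Ros} Rosenblatt, M., 1981, ``Limit theorems for Fourier transforms of functionals of Gaussian sequences,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 55, 123--132.

\bibitem[Shao(2010)]{Shao} Shao, X., 2010, ``The dependent wild bootstrap,'' \emph{Journal of the American Statistical Association}, 105, 218--235.

\bibitem[Yajima(1991)]{Yaj} Yajima, Y., 1991, ``Asymptotic properties of the LSE in a regression model with long-memory stationary errors,'' \emph{Annals of Statistics}, 19, 158--177.

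\end{thebibliography}

\end{document}
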